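# The $\mathcal H_\infty$ Cost of Synchronizing Heterogeneous Single-Output Agents by LTI Controllers Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output synchronization of $N$ linear agents that measure only output differences along a fixed, known directed graph. The agents are taken from a finite set of minimal single-output models. An agent is called critical if it has both a pole and a zero in the open right half-plane. We introduce a shortest-path index $R$ that counts critical agents. Whenever linear time-invariant (LTI) controllers can synchronize the network without communication, controllers of order $O(1+R)$ do so with $\mathcal H_\infty$ gain at most $N^{C}e^{CR}$. If critical models that share an unstable pole also share a right half-plane zero, all such controllers, of any order, have gain at least $ce^{cR}/N-1$. The constants do not depend on the network. A cooperative estimator with one scalar message per agent achieves polynomial gain and bounded order whatever the value of $R$. Finally, order proportional to $R$ can be necessary without communication if every local loop must be stable.

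## 1. INTRODUCTION

Since the internal model principle of Wieland et al. (2011), most synchronization schemes for heterogeneous linear agents have exchanged controller states. This includes the observer-based scheme of Grip et al. (2012) for agents without absolute measurements. Wu, Ugrinovskii and Allgöwer (2015) let such agents recover their absolute states by cooperative estimation. They motivate cooperation by the lack of local detectability, and they aim at local orders independent of $N$ and a guaranteed $\mathcal H_\infty$ level. Their condition is a sufficient LMI, and the growth of the level with $N$ is left open.

It is not evident that messages are needed for this purpose, because an agent also informs its neighbours by moving. Decentralized control theory (Wang and Davison, 1973; Corfmat and Morse, 1976) decides whether stabilization without messages is possible, but gives no performance bound. Grip et al. (2015) synchronize minimum-phase agents without exchanging controller states, and need less knowledge of the graph than we do. Barkai et al. (2022) show that diffusive coupling cannot stabilize unstable modes common to all agents.

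Scaling laws are known mainly for special graphs or controller classes. Seiler et al. (2004) and Middleton and Braslavsky (2010) treat disturbance amplification in vehicle strings. Bamieh et al. (2012) treat integrator agents on lattices, and Tegling et al. (2022) treat localized consensus laws on growing graphs. We know of no two-sided estimate of the best gain achievable without communication for heterogeneous agents on arbitrary directed graphs. The underlying design problem is not convex.

Our main contribution is such an estimate for finite sets of single-output models. The optimal gain $\gamma^*$ of LTI controllers without communication satisfies

$$
c\,e^{cR}/N-1\ \le\ \gamma^*\ \le\ N^Ce^{CR}. \tag{1}
$$

Roughly, $R$ is the number of critical agents that separate an unstable agent from the nearest agent without the same unstable pole. The lower bound requires Assumption 1 below, which holds for instance if distinct critical models have no common pole in the open right half-plane. With communication, polynomial gain is attainable on every network on which the problem is solvable. Under Assumption 1, communication is therefore needed for polynomial gain exactly when $R/\log N$ is unbounded.

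The lower bound builds on the classical pole–zero estimate (Freudenberg and Looze, 1985) and on the idea of compounding a single-loop limitation along a string (Seiler et al., 2004). The upper bound uses two familiar tools: scaled diagonal dominance, and interpolation by stable units (Youla et al., 1974). The new step is a scaling that serves all unstable poles at once, although their shortest paths may cross and form cycles.

Section 2 introduces the model and the index $R$. Section 3 proves (1), and Section 4 adds communication. Section 5 contains an example and the lower bound on the order.

## 2. PRELIMINARIES

We write $|\cdot|_1$ for the $\ell_1$ norm of a row, $\|\cdot\|$ for the $\mathcal H_\infty$ norm, and $\mathbf 1$ for the all-ones vector. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the model set $\mathcal M$ and the noise weight $\omega$ introduced below.

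### 2.1 Measurement graphs

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$, $N\ge2$, without self-loops. An edge $j\to k$ means that agent $k$ measures its output relative to that of agent $j$. We then write $j\in\mathcal N_k$. An *independent strongly connected component* (iSCC) is a strongly connected component that no edge enters. Every vertex is reachable from some iSCC.

### 2.2 System model

Let $\mathcal M$ be a finite set of controllable and observable real models with one output, any number of inputs, and order between $1$ and $n$. The agents are

$$
\dot x_k=A_kx_k+B_ku_k+\xi_k,\qquad y_k=C_kx_k,\qquad (A_k,B_k,C_k)\in\mathcal M .
$$

Agent $k$ measures

$$
z_{kj}=y_j-y_k+\omega\eta_{kj},\qquad j\in\mathcal N_k,
$$

where $\omega>0$ and $\xi,\eta$ are $\mathcal L_2$ disturbances. Put

$$
a_k=\det(sI-A_k),\qquad b_k=C_k\operatorname{adj}(sI-A_k)B_k .
$$

The *poles* of agent $k$ are the roots of $a_k$, and its *zeros* are the points where the row $b_k$ vanishes. By minimality, no point is both. By observability, there is a real vector $g_k$ with $C_k\operatorname{adj}(sI-A_k)g_k=1$.

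**Definition 1.** An agent is *minimum phase* if it has no zero in the open right half-plane. It is *critical* if it has both a pole and a zero there.

Let $\Lambda$ be the set of poles with $\operatorname{Re}\lambda\ge0$ of the models in $\mathcal M$, with conjugate pairs counted once. Let $\Lambda^+$ consist of those with $\operatorname{Re}\lambda>0$.

**Definition 2.** Let $\lambda\in\Lambda$. If some agent does not have the pole $\lambda$, the *source set* $O_\lambda$ consists of all such agents. Otherwise, $O_\lambda$ consists of one agent in which $\lambda$ has the smallest multiplicity.

Let $d_\lambda(k)$ be the least number of critical agents on a path from $O_\lambda$ to $k$, not counting the first vertex. It is zero on $O_\lambda$ and infinite if there is no path. When $O_\lambda$ has to be chosen, choose it to minimize $\max_kd_\lambda(k)$.

The network is *admissible* if $d_\lambda(k)<\infty$ for all $\lambda\in\Lambda$ and all $k$. Its *critical depth* is

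$$
R=\max_{\lambda\in\Lambda^+}\ \max_k\ d_\lambda(k),
$$

with $R=0$ if $\Lambda^+$ is empty.

Every strongly connected network is admissible. If no $\lambda\in\Lambda$ is a pole of all agents, admissibility means that every iSCC is detectable from its relative measurements. This is the necessary condition of Wu et al. (2015).

## 3. SYNCHRONIZATION WITHOUT COMMUNICATION

### 3.1 Controller class

Each agent uses a finite-dimensional LTI controller

$$
u_k=\sum_{j\in\mathcal N_k}K_{kj}(s)\,z_{kj}. \tag{2}
$$

As in Wu et al. (2015), the design may use all models and the graph.

**Problem 1:** Find controllers (2) with the following two properties.

(i) For $\xi=0$, $\eta=0$ and all initial conditions, the controller states and the differences $y_j-y_k$, $j,k=1,\dots,N$, tend to zero.

(ii) The $\mathcal H_\infty$ norm from $(\xi,\eta)$ to $(y-\bar y\mathbf 1,\,u)$ is at most $\gamma$, where $\bar y=\frac1N\sum_ky_k$.

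Let $\gamma^*$ be the infimum of the achievable levels $\gamma$.

**Remark 1.** The synchronous trajectories are generated by the poles common to all agents. Any desired internal model is thus regarded as part of the models in $\mathcal M$. We measure disagreement and control effort, because the regulation error of Wu et al. (2015) refers to reference generators that communicate.

### 3.2 Controller design

**Theorem 1.** *For every admissible network, Problem 1 has a solution with*

$$
\gamma\le N^Ce^{CR}
$$

*in which every controller has order at most $C(1+R)$. If no $\lambda\in\Lambda$ is a pole of all agents, this closed loop is exponentially stable, and it remains so when any set of agents is held at rest.*

In this subsection we use the variable $\zeta=(s-1)/(s+1)$. It maps the closed right half-plane, including infinity, onto the closed unit disc $\overline{\mathbb D}$. Poles and zeros keep their names. Let $\mathcal S$ be the ring of real rational functions without poles in $\overline{\mathbb D}$. We write $f\equiv_\lambda g$ if $f-g$ vanishes to order at least $n$ at $\lambda$ and $\bar\lambda$.

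We need two lemmas. The first shows that interpolation on the unit circle costs almost nothing in norm.

**Lemma 2.** *Let $Z\subset\mathbb D$ and $\mathcal B\subset\partial\mathbb D$ be finite and closed under conjugation, and let $0<\delta<1/2$. Let $t$ be a real polynomial row with $|t|_1\le1-2\delta$ on $\overline{\mathbb D}$. For $\beta\in\mathcal B$, let $q^\beta=q^{\bar\beta}$ be constant real rows with $|q^\beta|_1\le1-2\delta$. Then there is a row $\tilde t$ over $\mathcal S$ such that*

$$
|\tilde t|_1\le1-\delta\ \text{ on }\overline{\mathbb D},\qquad
\tilde t\equiv_\mu t\ \ (\mu\in Z),\qquad
\tilde t\equiv_\beta q^\beta\ \ (\beta\in\mathcal B).
$$

*Its numerators and common denominator have degree at most $\deg t+C$, and its poles lie in $|\zeta|\ge1+c\delta^C$. The constants depend only on $Z$, $\mathcal B$ and $n$.*

**Proof.** Put $\sigma_\beta=1-\bar\beta\zeta$, so that $\operatorname{Re}\sigma_\beta\ge0$ on $\overline{\mathbb D}$. For small $\rho>0$ define

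$$
\nu=\prod_{\beta\in\mathcal B}\Big(\frac{\sigma_\beta}{\sigma_\beta+\rho}\Big)^n,\qquad
\chi_\beta=1-\prod_{i=1}^n\frac{\sigma_\beta}{\sigma_\beta+\rho^{i+1}} .
$$

With $x_i=\rho^{i+1}/(\sigma_\beta+\rho^{i+1})$ we have $\chi_\beta=\sum_ix_i\prod_{l<i}(1-x_l)$. On the disc, $|x_i|\le 1$ and $|1-x_i|\le1$, and $|x_i(1-x_1)|\le\rho$ for $i\ge2$. Hence $|\chi_\beta|\le|x_1|+n\rho$.

If $|\sigma_\beta|\ge\rho^{3/2}$, then $|x_1|\le\sqrt\rho$. The opposite inequality holds for at most one $\beta$ at a time, and it gives $|\nu|\le\sqrt\rho$. Since $|\nu|\le1$ on the whole disc,

$$
|\nu|+\sum_\beta|\chi_\beta|\le1+C\sqrt\rho .
$$

Thus the real row $t'=\nu t+\sum_\beta\chi_\beta q^\beta$ satisfies $|t'|_1\le1-2\delta+C\sqrt\rho$.

We have $\nu\equiv_\beta0$, and $\chi_\beta-1$ vanishes to order $n$ at $\beta$. On fixed neighbourhoods of the other interpolation points, $\chi_\beta=O(\rho)$. On fixed neighbourhoods of the points of $Z$, $\nu-1=O(\rho)$. By Cauchy's estimates, the first $n$ Taylor coefficients of $t'$ at each interpolation point differ from the required ones by $O(\rho)$ in $\ell_1$ norm.

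Remove these errors by adding the Hermite interpolation polynomial, which is real and of size $O(\rho)$. The choice $\rho=c\delta^2$ gives all the claims. ∎

**Lemma 3.** *Fix a nonzero polynomial $g$. Let $f\in\mathcal S$ have degree at most $q\ge1$ and poles in $|\zeta|\ge1+\rho$, where $0<\rho\le1$. If $f/g\in\mathcal S$, then $\|f/g\|\le C_g(q/\rho)^{\deg g}\|f\|$.*

**Proof.** After shrinking $\rho$ by a constant factor, $g$ has no root in $1<|\zeta|\le1+\rho$. Put $\tau=\rho/(2q)$. The maximum principle outside the disc gives

$$
|f(\zeta)|\le\|f\|\prod_p\Big|\frac{1-\bar p\zeta}{\zeta-p}\Big| ,
$$

where $p$ runs over the poles of $f$ and a pole at infinity contributes $|\zeta|$. On $|\zeta|=1+\tau$ each factor is at most $1+6\tau/\rho$, so $|f|\le e^3\|f\|$. On the same circle $|g|\ge c_g\tau^{\deg g}$. Apply the maximum principle to $f/g$ inside this circle. ∎

**Proof of Theorem 1.** The function $\hat a_k=a_k/(s+1)^{\deg a_k}$ and the row $b_k/(s+1)^{\deg a_k}$ are polynomial in $\zeta$. Let $\hat b_k$ be a greatest common divisor of the entries of this row. It vanishes at $\zeta=1$. Choose a polynomial column $r_k$ whose product with the row is $\hat b_k$, and put $u_k=r_k\hat u_k$. Then

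$$
\hat a_ky_k=\hat b_k\hat u_k+w_k, \tag{3}
$$

where $w_k$ is the output of a fixed stable filter driven by $\xi_k$.

Let $\Lambda_k=\{\lambda\in\Lambda:k\notin O_\lambda\}$. Its elements are poles of agent $k$. We construct a matrix $T$ over $\mathcal S$, with $T_{kj}=0$ for $j\notin\mathcal N_k$, such that

$$
T_{kj}\in\hat b_k\mathcal S,\qquad\sum_jT_{kj}\equiv_\lambda1\quad(\lambda\in\Lambda_k), \tag{4}
$$

and such that $T$ is diagonally similar to a strict contraction.

*Step 1: coarse potentials.* Let $L=|\Lambda^+|$, and define

$$
\Phi_\lambda(k)=(L+1)d_\lambda(k)-\sum_{\mu\in\Lambda^+}d_\mu(k),\qquad\lambda\in\Lambda^+ .
$$

Then $|\Phi_\lambda|\le(L+1)R$. Put $\Phi_\lambda=0$ for $\lambda\in\Lambda\setminus\Lambda^+$.

Call an edge $j\to k$ *level* if $k$ is minimum phase and $d_\mu(j)=d_\mu(k)$ for all $\mu\in\Lambda^+$. The level edges form the *level graph* on all $N$ vertices. Call $k$ a *$\lambda$-gate* if $k\in O_\lambda$, or if $\Phi_\lambda(j)\le\Phi_\lambda(k)-1$ for some $j\in\mathcal N_k$.

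We claim that every iSCC of the level graph contains a $\lambda$-gate for every $\lambda\in\Lambda^+$. Take a path from $O_\lambda$ to a vertex of the component that attains $d_\lambda$. Follow it backwards as long as its edges are level, which keeps us in the component. If we reach $O_\lambda$, the claim holds.

Otherwise we stop at an edge $j\to k$ that is not level, with $k\notin O_\lambda$. Agent $k$ has the pole $\lambda$, so there are two cases.

- If $k$ is critical, then $d_\lambda(k)=d_\lambda(j)+1$ and $d_\mu(k)\le d_\mu(j)+1$ for all $\mu$.
- If $k$ is minimum phase, then $d_\lambda(k)=d_\lambda(j)$ and $d_\mu(k)\le d_\mu(j)$ for all $\mu$. One of these inequalities is strict because the edge is not level.

In both cases $\Phi_\lambda(k)-\Phi_\lambda(j)\ge1$, which proves the claim.

*Step 2: fine potentials.* We put nonnegative integer weights $W_{kj}$ on the level edges and write $D_k=\sum_jW_{kj}$. In each iSCC $\mathcal C$ of the level graph, select one $\lambda$-gate $k_\lambda$ for each $\lambda\in\Lambda^+$.

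Suppose $|\mathcal C|\ge2$. Fix a vertex of $\mathcal C$. For each other vertex, take a simple level path to it and one back, and let $W_{kj}$ count how often $j\to k$ is used. At every vertex of $\mathcal C$, the incoming and outgoing weights within $\mathcal C$ are then equal, and $1\le D_k\le2N$.

Put $f_k=|\mathcal C|$ at the selected gates and $f_k=1$ elsewhere, so that $F=\sum_{k\in\mathcal C}f_k\le(L+1)|\mathcal C|$. For $\lambda\in\Lambda^+$ solve

$$
\sum_jW_{kj}\big(h_\lambda(k)-h_\lambda(j)\big)=
\begin{cases}f_k,&k\ne k_\lambda,\\ f_k-F,&k=k_\lambda .\end{cases} \tag{5}
$$

The right-hand sides sum to zero, and the weighted graph on $\mathcal C$ is balanced and strongly connected. Hence there is a solution with minimum $0$. Let $m$ be its maximum. Multiplying (5) by $h_\lambda(k)$ and summing gives

$$
\frac{m^2}{2N}\le\frac12\sum_{k,j\in\mathcal C}W_{kj}\big(h_\lambda(k)-h_\lambda(j)\big)^2\le mF,
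$$

where the first inequality is Cauchy–Schwarz along a path. Thus $m\le2(L+1)N^2$.

If $\mathcal C=\{k\}$, then $D_k=0$, and we put $h_\lambda(k)=0$. Attach all remaining vertices to the iSCCs by a forest of level edges of weight one. At these vertices put $f_k=1$ and let $h_\lambda$ exceed its value at the parent by one. The first case of (5) then holds there too.

For $\lambda\in\Lambda\setminus\Lambda^+$, let $h_\lambda(k)$ be the ordinary distance in $\mathcal G$ from $O_\lambda$ to $k$. It is finite by admissibility. In all cases,

$$
0\le h_\lambda\le H:=3(L+1)N^2 .
$$

*Step 3: the scaling.* Choose real polynomials $e_\lambda$ with $e_\lambda\equiv_\lambda1$ and $e_\lambda\equiv_\mu0$ for $\mu\in\Lambda\setminus\{\lambda\}$. Fix $\theta>0$ such that $\theta|e_\lambda|\le1/2$ on $|\zeta|\le2$ for all $\lambda$. For an integer $p\ge1$ and $\varepsilon>0$, both chosen below, define

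$$
v_k=\Big(1-\varepsilon\sum_{\lambda\in\Lambda}h_\lambda(k)e_\lambda\Big)\prod_{\lambda\in\Lambda^+}(1+\theta e_\lambda)^{-p\Phi_\lambda(k)} .
$$

Take $\varepsilon H\le1/2$ so small that the first factor is within $1/2$ of $1$ on $|\zeta|\le2$. Then $v_k$ has no zeros or poles there. With $\kappa=(1+\theta)^p$,

$$
v_k\equiv_\lambda v_k^\lambda:=\big(1-\varepsilon h_\lambda(k)\big)\kappa^{-\Phi_\lambda(k)}\qquad(\lambda\in\Lambda).
$$

For a row $q$ supported on $\mathcal N_k$, write $\langle q\rangle_\lambda=\sum_jq_jv_j^\lambda/v_k^\lambda$.

*Step 4: interpolation inside the disc.* Fix $k$. If $D_k>0$, put

$$
\ell=\varepsilon f_k/D_k,\qquad t^0_j=(1-\ell)W_{kj}/D_k,
$$

so that $\varepsilon/(2N)\le\ell\le\varepsilon H$. If $D_k=0$, put $\ell=1$ and $t^0=0$.

For $\lambda\in\Lambda_k\cap\Lambda^+$, let $\Delta_\lambda=1-\langle t^0\rangle_\lambda$. We choose a constant row $q^\lambda$ with $\langle q^\lambda\rangle_\lambda=1$ as follows.

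- If $k$ is not a selected $\lambda$-gate, then $D_k>0$. Since $\Phi_\lambda$ is constant along level edges, (5) gives
$$
\Delta_\lambda=1-(1-\ell)\Big(1+\frac{\ell}{1-\varepsilon h_\lambda(k)}\Big)
=\ell\,\frac{\ell-\varepsilon h_\lambda(k)}{1-\varepsilon h_\lambda(k)} .
$$
Hence $|\Delta_\lambda|\le2\ell\varepsilon H$. Take $q^\lambda$ proportional to $(W_{kj})_j$. Then $|q^\lambda|_1\le2$.
- If $k$ is a selected $\lambda$-gate, then $|\Delta_\lambda|\le(2L+1)\ell$. For $D_k>0$ this follows from (5) and $f_k\le F\le(L+1)f_k$. For $D_k=0$ it holds because $\Delta_\lambda=\ell=1$. Since $k\notin O_\lambda$, some $j\in\mathcal N_k$ has $\Phi_\lambda(j)\le\Phi_\lambda(k)-1$. Take $q^\lambda$ supported on $j$. Then $|q^\lambda|_1\le2/\kappa$.

Choose real polynomials $e_{k\lambda}\equiv_\lambda1$ that vanish to order $n$ at the other poles and at the zeros of agent $k$ in $\mathbb D$. They depend only on the model of agent $k$. Put

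$$
t=t^0+\sum_{\lambda\in\Lambda_k\cap\Lambda^+}\Delta_\lambda e_{k\lambda}q^\lambda .
$$

Then $\langle t\rangle_\lambda\equiv_\lambda1$ for these $\lambda$. If agent $k$ has a zero in $\mathbb D$, no level edge enters $k$. In that case $t^0=0$, so $t$ vanishes to order $n$ at that zero. Finally,

$$
|t|_1\le1-\ell+C_0\,\ell\,(\varepsilon H+1/\kappa)\quad\text{on }\overline{\mathbb D},
$$

where $C_0$ depends only on $\mathcal M$, and not on $p$ or $\varepsilon$.

Now fix $p$ so large, and the product $\varepsilon H$ so small, that $C_0(\varepsilon H+1/\kappa)\le1/2$. Both choices depend only on $\mathcal M$. Then $|t|_1\le1-2\delta$, where

$$
\delta=\varepsilon/(8N)\ge cN^{-3}.
$$

*Step 5: interpolation on the circle.* For $\lambda\in\Lambda_k\setminus\Lambda^+$, choose $j\in\mathcal N_k$ with $h_\lambda(j)=h_\lambda(k)-1$. Let $q^\lambda$ be supported on $j$ with $\langle q^\lambda\rangle_\lambda=1$. Then $|q^\lambda|_1=v_k^\lambda/v_j^\lambda\le1-\varepsilon$. At each root $\beta$ of $\hat b_k$ on the unit circle, put $q^\beta=0$.

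Apply Lemma 2 to these data, with rows indexed by $\mathcal N_k$ and with $Z$ the set of poles and zeros of agent $k$ in $\mathbb D$. Only finitely many pairs $(Z,\mathcal B)$ occur. Let the result be row $k$ of a matrix $\tilde T$, and put

$$
T_{kj}=\tilde T_{kj}\,v_j/v_k .
$$

Then (4) holds. On $\overline{\mathbb D}$, the absolute row sums of $\tilde T$ are at most $1-\delta$, and $|v_k|^{\pm1}\le2e^{CR}$. Hence no principal minor of $I-T$ vanishes on $\overline{\mathbb D}$, and

$$
\|T\|+\|(I-T)^{-1}\|\le N^Ce^{CR}. \tag{6}
$$

Each row of $T$ has numerators and a common denominator of degree at most $C(1+R)$. Its poles lie in $|\zeta|\ge1+N^{-C}$.

*Step 6: the controllers.* Factor $\hat a_k=\hat a_k^0\hat a_k'$, where $\hat a^0_k$ collects the roots $\lambda,\bar\lambda$ with $\lambda\in\Lambda$ and $k\in O_\lambda$. This factor is nontrivial only if $k$ is the chosen source of a pole common to all agents. The factors $\hat a_k^0$ are pairwise coprime. Their product $\hat a^0$ is the part of $\gcd_k\hat a_k$ with roots in $\overline{\mathbb D}$.

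By (4), the functions

$$
X_k=\Big(1-\sum_jT_{kj}\Big)\Big/\hat a_k',\qquad Q_{kj}=T_{kj}/\hat b_k
$$

belong to $\mathcal S$. By Lemma 3 and $R\le N$, their norms are at most $N^Ce^{CR}$. We use the controllers

$$
X_k\hat u_k=\hat a_k^0\sum_jQ_{kj}z_{kj},\qquad u_k=r_k\hat u_k. \tag{7}
$$

They are proper because $X_k(1)\ne0$. Clear the common denominator, realize the first equation in observer form, and append the stable filter $r_k$. The resulting order is at most $C(1+R)$.

Equations (3) and (7) give

$$
\hat a_k^0\Big(y_k-\sum_jT_{kj}(y_j+\omega\eta_{kj})\Big)=X_kw_k. \tag{8}
$$

Up to stable factors, the closed-loop characteristic function is therefore $\hat a^0\det(I-T)$. So exactly $\deg\hat a^0$ closed-loop eigenvalues lie in the closed right half-plane. The output trajectories generated by $\hat a^0$ are free outputs of every agent. With zero controller states, they span an invariant subspace that accounts for all these eigenvalues. This proves (i).

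If $\hat a^0$ is constant, the closed loop is stable. Holding agents at rest replaces $\det(I-T)$ by a principal minor, so stability is preserved.

*Step 7: the gain.* The polynomial $\hat a_i/\hat a^0$ is coprime to $\hat a_i^0$, because sources have the smallest multiplicity. By the Chinese remainder theorem, there are polynomials $p_k$ such that, modulo $\hat a_i^0$, the product $(\hat a_i/\hat a^0)p_k$ equals $1$ for $i=k$ and $0$ for $i\ne k$. We take $p_k=0$ if $\hat a_k^0$ is constant. The remaining $p_k$ can be chosen from a finite list determined by $\mathcal M$.

Put $\varphi=\sum_kp_kw_k/\hat a^0$ and $\tilde y=y-\varphi\mathbf 1$. Then $w_k-\hat a_k\varphi=\hat a_k^0\tilde w_k$, where the map $w\mapsto\tilde w$ is stable with norm at most $C\sqrt N$. Equation (8) becomes

$$
\tilde y_k-\sum_jT_{kj}\tilde y_j=X_k\tilde w_k+\omega\sum_jT_{kj}\eta_{kj}.
$$

By (6), the gain from $(\xi,\eta)$ to $\tilde y$ is at most $N^Ce^{CR}$. The same then holds for $y-\bar y\mathbf 1$ and for $z$. The identity $\hat a_k'X_k+\hat b_k\sum_jQ_{kj}=1$ yields

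$$
\hat u_k=\sum_jQ_{kj}\big(\hat a_kz_{kj}+\hat a_k\tilde y_k-\hat a_k^0\tilde w_k\big),
$$

which gives the bound for $u$. This proves (ii). ∎

### 3.3 Necessary conditions

**Assumption 1.** For each $\lambda\in\Lambda^+$, the critical models in $\mathcal M$ that have the pole $\lambda$, if there are any, have a common zero in the open right half-plane.

The assumption places no restriction on shared integrators or other shared poles on the imaginary axis.

**Theorem 4.** *Suppose that controllers (2) of any order solve Problem 1 with level $\gamma$. Then the network is admissible. Under Assumption 1, moreover,*

$$
1+\gamma\ge c\,e^{cR}/N .
$$

**Proof.** We return to the variable $s$. Write $K_{kj}=Y_{kj}/X_k$, where $X_k$ is now the characteristic polynomial of controller $k$. Take $\eta=0$ and $\xi_k=g_kw_k$, so that $a_ky_k=b_ku_k+w_k$. The closed loop is $My=\operatorname{diag}(X_k)w$, with

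$$
M_{kk}=a_kX_k+\sum_jb_kY_{kj},\qquad M_{kj}=-b_kY_{kj}\quad(j\ne k).
$$

Its characteristic polynomial is $\det M$.

By (i), an eigenvector for an eigenvalue in the closed right half-plane has zero controller states and equal outputs, hence zero inputs. By observability, the common output is nonzero. Therefore

$$
\det M(s)=0,\ \ \operatorname{Re}s\ge0\quad\Longrightarrow\quad s\text{ is a pole of every agent.} \tag{9}
$$

Let $G=M^{-1}\operatorname{diag}(X_k)$ and $a_*=\gcd_ka_k$. Choose a Bézout identity $a_*=\sum_{i\in I}q_ia_i$, where $I$ contains one agent of each model present. Only finitely many such identities are needed. We have

$$
a_*y_k=\sum_{i\in I}q_i\big(a_i(y_k-y_i)+b_iu_i+w_i\big).
$$

Hence, for an integer $m$ depending only on $\mathcal M$, the functions $F_{kj}=a_*G_{kj}/(s+1)^m$ are stable and satisfy

$$
\|F_{kj}\|\le C(1+\gamma). \tag{10}
$$

Since $(M\mathbf 1)_k=X_ka_k$, we have $\sum_jG_{kj}a_j=1$. At $\lambda\in\Lambda$ this reads

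$$
\sum_jF_{kj}(\lambda)\,(a_j/a_*)(\lambda)=(\lambda+1)^{-m}.
$$

Only agents in which $\lambda$ has the smallest multiplicity contribute to the sum. For each $k$, one such agent $j$ therefore satisfies

$$
|F_{kj}(\lambda)|\ge c/N. \tag{11}
$$

If $a_*(\lambda)=0$, the same $j$ works for all $k$. Indeed, $G_{kj}-G_{ij}$ is stable, so $F_{kj}(\lambda)=F_{ij}(\lambda)$. Since $G_{kj}=0$ when there is no path from $j$ to $k$, the network is admissible.

The bound is trivial for $R=0$. Let $R\ge1$ be attained at $\lambda\in\Lambda^+$, and let $s_0$ be the zero provided by Assumption 1. There is a pair $j,k$ satisfying (11) such that every path from $j$ to $k$ contains, after $j$, at least $R$ agents with the zero $s_0$:

- If $a_*(\lambda)\ne0$, take $k$ with $d_\lambda(k)=R$, and then $j\in O_\lambda$ from (11). After its last vertex in $O_\lambda$, each path contains at least $R$ critical agents, all with the pole $\lambda$.
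- If $a_*(\lambda)=0$, take the $j$ that works for all $k$. Since $O_\lambda$ was chosen optimally, some $k$ is reachable from $j$ only through at least $R$ critical agents. All agents have the pole $\lambda$.

By (9), $M(s_0)$ is invertible, because $s_0$ is a zero of some agent and hence not one of its poles. For $l\ge0$, let $\mathcal W_l$ be the set of vertices $i$ such that every path from $j$ to $i$ contains, after $j$, at least $l$ agents with the zero $s_0$. We show by induction that $G_{ij}$ vanishes to order at least $l$ at $s_0$ for all $i\in\mathcal W_l$. The case $l=0$ is clear.

Let $l\ge1$ and $\mathcal W=\mathcal W_l$. Any edge that enters $\mathcal W$ starts in $\mathcal W_{l-1}$ and ends at an agent with the zero $s_0$. Thus $M_{\mathcal W\mathcal W^c}(s_0)=0$, and so $M_{\mathcal W\mathcal W}(s_0)$ is invertible. Since $j\notin\mathcal W$,

$$
G_{\mathcal Wj}=-M_{\mathcal W\mathcal W}^{-1}M_{\mathcal W\mathcal W^c}G_{\mathcal W^cj}.
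$$

Only entries indexed by $\mathcal W_{l-1}$ contribute on the right, and the order of vanishing increases by one.

Consequently $F_{kj}$ vanishes to order $R$ at $s_0$. The maximum principle, (10) and (11) give

$$
\frac cN\le C(1+\gamma)\Big|\frac{\lambda-s_0}{\lambda+\bar s_0}\Big|^{R}. \tag{12}
$$

The quotient is less than one, and only finitely many pairs $(\lambda,s_0)$ occur. ∎

Theorems 1 and 4 prove (1) and have the following consequences.

**Corollary 5.**

*(a) Under Assumption 1, $\gamma^*$ is polynomially bounded in $N$ on a family of admissible networks if and only if $R=O(\log N)$ on that family.*

*(b) For any $\mathcal M$, $\gamma^*$ is polynomially bounded over all admissible networks if and only if $\mathcal M$ contains no critical model. In that case bounded order suffices. Otherwise, the worst case over admissible networks of size $N$ is $e^{\Theta(N)}$.*

*(c) Let $\mathcal G$ be strongly connected, and suppose that no $\lambda\in\Lambda^+$ is a pole of all models. Draw the models independently, each with probability at least $\pi_0>0$. With probability at least $1-|\Lambda|N^{-2}$, we have $\gamma^*\le N^{C/\pi_0}$.*

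**Proof.** Part (a) follows from (1).

For (b), $R=0$ if there is no critical model, and $R\le N-1$ on every admissible network. A directed ring of $N$ copies of one critical model has $R=N-1$, and a single model satisfies Assumption 1.

For (c), put $l=\lceil3\pi_0^{-1}\ln N\rceil$. If $l>N$, then $R<l$. Otherwise, each $k$ is reachable within $l-1$ steps from at least $l$ vertices, including itself. The probability that all of them have a given pole $\lambda\in\Lambda^+$ is at most $(1-\pi_0)^l\le N^{-3}$. A union bound gives $R<l$ with the stated probability. Apply Theorem 1. ∎

## 4. SYNCHRONIZATION USING COOPERATIVE ESTIMATORS

We now allow messages along the edges of $\mathcal G$. As in Wu et al. (2015), each agent runs a copy of its own model. The correction term of an estimator need not enter through $B_k$, so the estimation errors can be made to form a network without zeros.

**Theorem 6.** *Consider an admissible network in which each agent may send one noise-free scalar signal to the agents that measure it. Then LTI controllers of order at most $C$ achieve (i) and (ii) of Problem 1 with $\gamma\le N^C$.*

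**Proof.** For each model fix $H_k$ such that $A_k+B_kH_k$ is Hurwitz. Agent $k$ implements

$$
\dot{\hat x}_k=A_k\hat x_k+B_ku_k-g_k\psi_k,\qquad u_k=H_k\hat x_k,
$$

and sends $C_k\hat x_k$. The error $\tilde x_k=x_k-\hat x_k$ satisfies

$$
\dot{\tilde x}_k=A_k\tilde x_k+g_k\psi_k+\xi_k,
$$

and agent $k$ can compute

$$
z_{kj}-C_j\hat x_j+C_k\hat x_k=C_j\tilde x_j-C_k\tilde x_k+\omega\eta_{kj}.
$$

The models $(A_k,g_k,C_k)$ have transfer functions $1/a_k$. They are minimal, have the original poles, and have no zeros. The error network is therefore admissible with critical depth zero.

Generate $\psi_k$ by the controllers of Theorem 1 for this network. They have bounded order, and the gain from $(\xi,\eta)$ to $\psi$ and to the differences $C_j\tilde x_j-C_k\tilde x_k$ is at most $N^C$. Each $\hat x_k$ is the state of a fixed stable system driven by $\psi_k$. Since $y_k=C_k\hat x_k+C_k\tilde x_k$ and $u_k=H_k\hat x_k$, both properties follow. ∎

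## 5. EXAMPLE

The four models in the example of Wu et al. (2015) have no zeros. Every admissible network built from them has $R=0$, so bounded order and polynomial gain are attainable without communication.

For a contrasting case, take minimal realizations of

$$
P_1=\frac{s-1}{(s-2)(s+1)},\qquad P_2=\frac1{s-3}.
$$

Form a directed ring from $f\ge1$ blocks, each consisting of $R\ge1$ copies of $P_1$ followed by one copy of $P_2$. Then $N=f(R+1)$, and the critical depth is $R$. By (12), all solutions without communication satisfy $1+\gamma\ge c\,3^R/N$.

The ring also shows that the order in Theorem 1 cannot be reduced by more than a constant factor while keeping its stability property. Call a local loop *stable* if the agent and its controller are exponentially stable when the neighbour is held at rest.

**Proposition 7.** *Let $N\ge2000$ in this ring. If controllers (2) of order at most $q$ satisfy (i) and all local loops are stable, then $q+1\ge R/6$.*

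**Proof.** Let $T_k$ be the stable transfer function from the neighbour's output to $y_k$, written in $\zeta$. For a copy of $P_1$, we have $T_k(0)=0$ and $T_k(1/3)=1$. For a copy of $P_2$, we have $T_k(1/2)=1$. Let $E_1$ and $E_2$ be the products of the $T_k$ over the two types, and put $E=E_1E_2$.

By (9), the closed loop is stable. Hence

$$
1-E=\frac{\prod_i(1-\alpha_i\zeta)}{\prod_i(1-\beta_i\zeta)},\qquad|\alpha_i|,|\beta_i|\le1,
$$

with at most $N(q+2)$ factors in each product. The Taylor coefficients of $\log(1-E)$ are thus bounded by $2N(q+2)$. Those of index less than $fR$ vanish. On the circle $|\zeta|=2/3$,

$$
|\log(1-E)|\le x:=6N(q+2)(2/3)^{fR},
$$

and so $|E|\le2x$ there if $x\le1$.

The degree of $E_2$ is at most $m=f(q+1)$. Divide $E_2$ by the Blaschke product, for the disc $|\zeta|<2/3$, of its zeros in that disc. The quotient $\tilde E_2$ has the same modulus on the circle, and $|\tilde E_2(1/2)|\ge1$. Up to a constant, it has at most $m$ numerator factors $1-\alpha\zeta$ with $|\alpha|\le3/2$, and at most $m$ denominator factors $1-\beta\zeta$ with $|\beta|\le1$. Comparing each factor at $1/3$ and $1/2$ gives

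$$
|\tilde E_2(1/3)|\ge\Big(\frac27\cdot\frac38\Big)^m\ge10^{-m}.
$$

Since $E_1(1/3)=1$, the maximum principle for $E_1\tilde E_2$ shows that $|E|\ge10^{-m}$ somewhere on the circle. Whether or not $x\le1$, it follows that $2x\ge10^{-m}$, that is,

$$
12N(q+2)\,10^{f(q+1)}\ge(3/2)^{fR}.
$$

Suppose $q+1<R/6$. Using $\ln\frac32-\frac16\ln10>0.02$, $fR\ge N/2$ and $q+2\le N$, we obtain $0.01N\le\ln(12N^2)$. This is false for $N\ge2000$. ∎

For $f=1$, synchronization by controllers (2) thus requires exponential gain, and it requires order linear in $N$ if the local loops are stable. By Theorem 6, one scalar message per agent removes both obstacles.

## 6. CONCLUSION

For finite sets of minimal single-output models satisfying Assumption 1, the critical depth determines the best $\mathcal H_\infty$ gain of LTI synchronization without communication, up to the constant in the exponent and polynomial factors in $N$. The lack of local detectability does not by itself make cooperation necessary for polynomial gain. What does is a long chain of agents that share an unstable pole and are non-minimum phase, when no path avoids it.

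The design is centralized, and the exponents have not been optimized. We have not treated agents with several outputs, nor time-varying or nonlinear controllers. Without Assumption 1, the upper bound and the worst-case statement of Corollary 5(b) remain valid, but a matching bound for each individual network is open.
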